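# Exact nonnegative matrix factorization over rational functions of degree six

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonnegative matrix factorization using rational functions (R-NMF) writes signals as nonnegative combinations of nonnegative rational functions of a fixed degree. We ask which signals it represents exactly when the rank is left free. We first show that every rational signal that is positive on the interval, bounded at infinity and has simple poles is a finite sum of nonnegative functions of degree $(2,6)$, however large its own degree. This fails for denominators of degree five, whatever the degree of the numerators. We then determine the rank needed by signals with a given denominator and dynamic range at most $\kappa$. For factors of degree $(d,d)$, its worst-case order is $\kappa^2$ for $d=6,7$, $\kappa$ for $d=8,9$, $\kappa^{2/3}$ for $d=10,11$, and $\kappa^{1/2}$ for $d\ge12$. The upper and lower bounds match up to constants, except for a logarithmic factor when $d=12,13$.

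**Index terms:** nonnegative matrix factorization, nonnegative rational functions, exact factorization, partial fractions, Pick functions

## I. Introduction

Nonnegative matrix factorization (NMF) describes a data matrix as $Y\simeq AX^\top$ with $A$ and $X$ nonnegative [1]. For sampled signals, the columns of $A$ can be required to come from nonnegative polynomials or splines [2], [3]. Requiring them to come from nonnegative rational functions gives R-NMF [4], [5].

Rational functions of fixed degree are not closed under addition. Hautecoeur, De Lathauwer, Gillis and Glineur [5], building on [6], use this to prove that an exact R-NMF is essentially unique when its factors have enough unshared poles. The same property raises a question of existence. With polynomials of fixed degree, adding factors never enlarges the class of representable signals. With rational functions it does. *Can a larger rank always make up for a smaller degree, and how large must it be?*

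Without nonnegativity, partial fractions split a function with simple poles into terms of degree two. These terms usually change sign. The difficulty is known in time series analysis, where a rational spectrum need not split into nonnegative components whose poles are taken from its own [7], [8]. The factors of R-NMF have more freedom, since they may have poles that cancel in the sum.

After fixing the setting in Section II, we prove in Section III that this freedom makes degree $(2,6)$ sufficient. The closest earlier result known to us is a theorem of Hindmarsh [9], extended in [10]: a continuous function on a domain of the upper half-plane is analytic if all its $3\times3$ Pick matrices are positive semidefinite. We borrow the idea that three-point conditions force analyticity, and combine it with the separation argument familiar from Positivstellensätze [11].

In Section IV we show that denominators of degree five never suffice, and we bound the rank from below for higher degrees. Section V constructs factors that attain these bounds. It glues local expansions and controls the resulting $\bar\partial$-derivative, a technique from complex approximation theory [12], [13]. To our knowledge, neither the degree threshold nor these rank estimates have appeared before.

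## II. Exact R-NMF with free rank

Let $T=[-1,1]$ and $\mathbf d=(d_1,d_2)$. We write $\mathcal F^{\mathbf d}$ for the set of functions $h/g$, where $h,g$ are real polynomials with $\deg h\le d_1$, $\deg g\le d_2$, and $h\ge0$, $g>0$ on $T$. The cone of their finite sums is $\mathcal C^{\mathbf d}$. Throughout,
$$s=\lfloor d_2/2\rfloor,$$
which is the largest number of poles that a factor can have in the upper half-plane.

**Definition 1 (R-NMF rank).** The R-NMF rank of rational functions $y_1,\dots,y_n$ is the least $r$ such that $y_i=\sum_{j=1}^rX_{ij}A_j$ for all $i$, with $A_j\in\mathcal F^{\mathbf d}$ and $X\in\mathbb R_+^{n\times r}$. It is infinite if no such $r$ exists.

For the quantitative results, we fix a real polynomial $q$ of degree $N$, positive on $T$ and with simple roots. Set
$$V=\{h/q:\ h\in\mathbb R[t],\ \deg h\le N\},\qquad V_\kappa=\{y\in V:\ 0<\max_Ty\le\kappa\min_Ty\}.$$
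Let $R_{\mathbf d}(\kappa)$ be the supremum of the R-NMF rank over all finite families in $V_\kappa$. Positive constants $c,C$ depend only on $\mathbf d$ and on objects declared fixed, such as $q$. Area measure is denoted $d^2z$.

Definition 1 agrees with the sampled problem on fine grids, by the counting argument of [5, Lemma 3].

**Lemma 1.** Let $Y$ contain the samples of $y_1,\dots,y_n\in V$ at $m$ distinct points of $T$. If $m>N+d_1+rd_2$, every exact R-NMF of $Y$ with $r$ factors is an identity between functions.

*Proof.* Over a common denominator, $y_i-\sum_jX_{ij}A_j$ has a numerator of degree at most $N+d_1+rd_2$ with $m$ roots. ∎

## III. Existence

A nonzero $f\in\mathcal C^{\mathbf d}$ has at most $d_1$ zeros in $T$, counted with multiplicity, because each of them is a zero of every summand. Its poles have order at most $d_1$ at infinity, at most $d_2$ at real points, and at most $s$ at nonreal points. We show that these necessary conditions are nearly sufficient.

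Call a real rational function *admissible* if it has no pole on $T$ and its poles have order
$$<d_1\text{ at infinity},\qquad <d_2\text{ at real points},\qquad <s\text{ at nonreal points}.\tag{1}$$
In this section $d_1\ge2$ and $d_2\ge6$.

**Lemma 2.** For each compact $S\subset\mathbb C\setminus T$ there is a number $M$ with the following property. Let $g$ be real and monic, with $\deg g\le d_2$ and all roots in $S$. Let $h$ have coefficients in $[-1,1]$ and $\deg h<\deg g$. Then $M\pm h/g\in\mathcal C^{\mathbf d}$.

*Proof.* Write $g=\pm g_1\cdots g_k$, where each $g_i$ has degree one or two, has leading coefficient $\pm1$, and is positive on $T$. Repeated division gives $h/g=\sum_iu_i/(g_1\cdots g_i)$ with $\deg u_i\le1$. Set $M_{k+1}=0$ and $M_i=\max_T(M_{i+1}+|u_i|)/g_i$. These numbers are bounded in terms of $S$ and $d_2$, and
$$M_1\pm\frac hg=\sum_{i=1}^k\frac{M_ig_i\pm u_i-M_{i+1}}{g_1\cdots g_i}.$$
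Each numerator has degree at most two and is nonnegative on $T$. ∎

Let $E$ be the real span of $\mathcal F^{\mathbf d}$. By Lemma 2 and partial fractions, $E$ contains all admissible functions. By splitting off polynomial parts, we also see that each $u\in E$ satisfies $M\pm u\in\mathcal C^{\mathbf d}$ for some $M$. Linear functionals are always extended complex-linearly.

**Lemma 3.** Let $L:E\to\mathbb R$ be linear and nonnegative on $\mathcal F^{\mathbf d}$, with $L(1)=1$. There is a probability measure $\mu$ on $T$ such that $L(f)=\int f\,d\mu$ for every admissible $f$.

*Proof.* Apply Lemma 2 to real and imaginary parts. For points $z_i$ in a compact subset of $\mathbb C\setminus T$, the quantity
$$L\Big(\frac1{(z_1-t)\cdots(z_k-t)}\Big)\tag{2}$$
is bounded if $k\le s$. It is also bounded if the $z_i$ are real and $k\le d_2$.

Let $F(z)=L(1/(z-t))$. For $k=3$, (2) is the second divided difference of $F$. Hence, locally,
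$$\Big|\frac{F(z')-F(z)}{z'-z}-\frac{F(z'')-F(z)}{z''-z}\Big|\le M|z'-z''|.$$
The difference quotients converge, so $F$ is holomorphic on $\mathbb C\setminus T$.

For $\operatorname{Im}z>0$ we have $\operatorname{Im}F(z)=-\operatorname{Im}z\;L(|z-t|^{-2})\le0$. Moreover, $|L(u)|\le\max_T|u|$ for real $u\in E$ of degree at most $\mathbf d$. Therefore $zF(z)-1=L(t/(z-t))\to0$ as $z\to\infty$. By the Nevanlinna representation [14], a holomorphic function with these two properties equals $\int(z-t)^{-1}d\mu(t)$ for a probability measure $\mu$ on $\mathbb R$. Since $F$ is holomorphic and real on $\mathbb R\setminus T$, Stieltjes inversion shows that $\mu$ is supported on $T$. The formula then holds on all of $\mathbb C\setminus T$.

Thus $L_0=L-\int\cdot\,d\mu$ vanishes on constants and on all $1/(z-t)$, and it satisfies the same bounds (2). Suppose that it vanishes on $(p-t)^{-j}$ for $j<k$, where $k$ is an order allowed at $p$ by (1). Partial fractions give
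$$L_0\Big(\frac1{(p-t)^k(z-t)}\Big)=\frac{L_0\big((p-t)^{-k}\big)}{z-p}.$$
The left side stays bounded as $z\to p$, with $z$ real if $p$ is real. Hence $L_0((p-t)^{-k})=0$.

Similarly, suppose that $L_0(t^j)=0$ for $j<k$, where $k<d_1$. Then $L_0(t^k)=-L_0(t^{k+1}/(z-t))$, and the right side tends to zero as $z\to+\infty$. By induction, $L_0$ vanishes on every term of the partial fraction expansion of an admissible function. ∎

**Theorem 1.** Let $d_1\ge2$ and $d_2\ge6$. Every admissible function that is nonnegative on $T$ and has at most $d_1-2$ zeros there, counted with multiplicity, belongs to $\mathcal C^{\mathbf d}$.

*Proof.* First let $f>0$ on $T$. The function $P(u)=\inf\{M:M-u\in\mathcal C^{\mathbf d}\}$ is finite and sublinear on $E$, and $P(\pm1)=\pm1$. By the Hahn–Banach theorem there is a linear $L\le P$ with $L(-f)=P(-f)$. This $L$ satisfies the hypotheses of Lemma 3, so $P(-f)=-\int f\,d\mu<0$. Thus $f+M\in\mathcal C^{\mathbf d}$ for some $M<0$, and $f\in\mathcal C^{\mathbf d}$.

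If $f$ has $k\le d_1-2$ zeros in $T$, write $f=Z\tilde f$, where $Z$ is a polynomial of degree $k$, nonnegative on $T$, and $\tilde f>0$ on $T$. Then $\tilde f$ is admissible for the degree $(d_1-k,d_2)$. Decompose it and multiply each term by $Z$. ∎

**Corollary 1.** Every finite family of rational functions that are positive on $T$, bounded at infinity and have simple poles has an exact R-NMF of degree $(2,6)$.

## IV. Lower bounds on the rank

Now let $\mathbf d$ be arbitrary and $N\ge d_1+2$. Fix $k=\lfloor d_1/2\rfloor+1$ distinct points $x_l\in(-1,1)$, and consider the signal
$$f_\epsilon(t)=\frac{\prod_{l=1}^k(t-x_l)^2}{q(t)}+\epsilon.\tag{3}$$
It belongs to $V_{C/\epsilon}$ for $0<\epsilon\le1$. Fix also a closed disc $\Delta$ in the open upper half-plane containing no root of $q$. Let $\Delta_0$ be the concentric disc of half the radius.

The summands of $f_\epsilon$ are small at the points $x_l$. The next lemma shows that they are then small on $\Delta_0$ too, except near their poles.

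**Lemma 4.** Let $A\in\mathcal F^{\mathbf d}$, and let $z_1,\dots,z_j$ be its poles in $\Delta$, repeated according to order. Then $j\le s$ and
$$A(z)=\frac{\psi(z)}{\prod_{i=1}^j(z-z_i)},\qquad|\psi|+|\psi'|\le C\sum_lA(x_l)\quad\text{on }\Delta_0.\tag{4}$$

*Proof.* Write $A=h/g$ in lowest terms, with $g>0$ on $T$ and $g=g_0\prod_i(z-z_i)$. Since $g$ is real, $j\le s$. A nonzero polynomial of degree at most $d_1$ that is nonnegative on $T$ cannot vanish at all the $x_l$. By compactness, $|h|\le C\sum_lh(x_l)$ on $\Delta$.

Let $z$ lie in the concentric disc of three quarters the radius of $\Delta$. Each root $v$ of $g_0$ is outside $\Delta$, so $|x_l-v|\le C|z-v|$. Hence $g(x_l)\le C|g_0(z)|$. This bounds $\psi=h/g_0$ on that disc, and Cauchy's estimate bounds $\psi'$ on $\Delta_0$. ∎

**Theorem 2.** The following hold for all sufficiently small $\epsilon>0$.

(a) If $d_2\le5$, then $f_\epsilon\notin\mathcal C^{\mathbf d}$.

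(b) If $d_2\ge6$, the factors of any exact R-NMF of $f_\epsilon$ have at least $c\,\epsilon^{-2/(s-2)}$ distinct poles in $\Delta$. In particular, there are at least $(c/s)\,\epsilon^{-2/(s-2)}$ factors.

(c) The family $y_x(t)=((t-x)^2+\epsilon)/q(t)$, indexed by $x\in\sqrt\epsilon\,\mathbb Z\cap[0,\frac12]$, lies in $V_{C/\epsilon}$ and has R-NMF rank at least $c\,\epsilon^{-1/2}$.

*Proof.* For (a) and (b), suppose that $f_\epsilon=\sum_iA_i$ with $A_i\in\mathcal F^{\mathbf d}$. Then $\sum_i\sum_lA_i(x_l)=k\epsilon$.

(a) Fix a smooth nonzero $\chi\ge0$ supported in $\Delta_0$, and set $I(A)=\mathrm{p.v.}\int\chi\overline{f_0}\,A\,d^2z$. The principal value is taken by removing shrinking discs centred at the poles. With $\psi$ as in (4), let
$$H(v)=\int\frac{(\chi\overline{f_0}\psi)(z+v)}{z}\,d^2z.$$
Both $H$ and its gradient are bounded by $C\sum_lA(x_l)$. Since $j\le2$, the number $I(A)$ is one of
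$$\int\chi\overline{f_0}\psi\,d^2z,\qquad H(z_1),\qquad\frac{H(z_1)-H(z_2)}{z_1-z_2},\qquad\partial H(z_1),$$
the last case being that of a double pole. Thus $|I(A)|\le C\sum_lA(x_l)$, and summing gives $|I(f_\epsilon)|\le C\epsilon$. This is impossible for small $\epsilon$, because $I(f_\epsilon)\to\int\chi|f_0|^2d^2z>0$.

(b) Let the factors have $P$ distinct poles in $\Delta$. Remove from $\Delta_0$ a disc of radius $\rho=c(P+1)^{-1/2}$ around each pole, with $c$ so small that the remaining set $U$ has at least half the area of $\Delta_0$. In (4) we have $\prod_i|z-z_i|^{-1}\le1+\sum_i|z-z_i|^{-s}$. Since $s\ge3$,
$$\int_U|A|\,d^2z\le C\rho^{2-s}\sum_lA(x_l).$$
For small $\epsilon$ we have $|f_\epsilon|\ge c$ on $\Delta_0$. Summing over the factors gives $c\le C\epsilon(P+1)^{(s-2)/2}$.

(c) For small $\epsilon$ we have $y_x(x+2\sqrt\epsilon)>2y_x(x)$. Hence some factor satisfies $A(x+2\sqrt\epsilon)>2A(x)$. Fix $K>2$ with $(1+2/K)^{d_1}(1-2/K)^{-d_2}<2$. Factoring $A$ into linear terms shows that it has a zero or a pole within distance $K\sqrt\epsilon$ of $x$. One factor can therefore serve at most $(d_1+d_2)(2K+1)$ values of $x$. ∎

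**Corollary 2.** Let $d_1\ge2$, fix a sufficiently small $\epsilon>0$, and sample $f_\epsilon$ at $m$ distinct points $\tau_j\in T$. The least rank of an exact R-NMF of the samples is $\Theta(m)$ if $2\le d_2\le5$. It is bounded independently of $m$ if $d_2\ge6$.

*Proof.* The second claim follows from Corollary 1. For the first, Lemma 1 and Theorem 2(a) give $r\ge(m-N-d_1)/d_2$. Conversely, the matrix of samples of the $m$ functions $\gamma^2/((t-\tau_j)^2+\gamma^2)$ tends to the identity as $\gamma\to0$. For small $\gamma$, its columns generate a cone containing the given positive vector. ∎

## V. Factorizations of optimal rank

We now assume $d_1\ge d_2\ge6$ and construct one set of factors that serves all of $V_\kappa$.

### A. Transfer to the unit circle

Substitute $t=(\zeta+1/\zeta)/2$, with $\zeta$ on the unit circle $\mathbb T$. Each $f\in V$ becomes a rational function of $\zeta$, again denoted $f$. Its poles in the unit disc are simple and lie in a fixed set $\Pi$ of $N$ points. If $c_p$ is the residue at $p$, then on $\mathbb T$
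$$f=\sum_{k\in\mathbb Z}\hat f_k\zeta^k=\hat f_0+2\operatorname{Re}\sum_{p\in\Pi}\frac{c_p}{\zeta-p}.\tag{5}$$
When $|f|\le1$ on $\mathbb T$, we have $|c_p|\le C$ and $|\hat f_k|\le C\theta^{|k|}$, where $\theta=\max_{p\in\Pi}|p|<1$.

An *atom* is a function $H/D$, where $H\ge0$ and $D>0$ are trigonometric polynomials of degree at most $s$. Its even part is
$$\frac{H(\zeta)D(\bar\zeta)+H(\bar\zeta)D(\zeta)}{2D(\zeta)D(\bar\zeta)}.$$
This is a ratio of even trigonometric polynomials of degree at most $2s$, so as a function of $t$ it lies in $\mathcal F^{\mathbf d}$. Since the elements of $V$ are even, it suffices to write them as nonnegative combinations of atoms.

For $z=|z|e^{i\phi}$ in the unit disc, put $\delta=1-|z|$ and $\nu=(1-|z|^2)/(1+|z|^2)$. For a smooth function $G(z)$ define
$$\mathcal BG=2\operatorname{Re}\big[(1-i\nu\partial_\phi)(zG)\big],\qquad\text{so that}\quad|\mathcal BG|\le C(|G|+\delta|\nabla G|).$$
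A direct computation shows that $\mathcal B$ turns the Cauchy kernel into an atom:
$$B_z(\zeta):=1+\mathcal B\Big[\frac1{\zeta-z}\Big]=\frac{(1-|z|^2)^3}{(1+|z|^2)\,|\zeta-z|^4}.\tag{6}$$

### B. Choice of the factors

For small $w>0$, let $\Omega=\{|z|\le1-w\}$ and
$$J=\int_w^1\delta^{6/s-2}d\delta,\qquad\lambda=c_0\Big(\frac{w^2}J\Big)^{1/(s-2)},\qquad\eta=\lambda\delta^{-3/s},\qquad\ell=\eta\delta.\tag{7}$$
The function $\ell(z)$ will be the spacing of the poles near $z$. The constant $c_0\in(0,1]$ will be taken small in terms of $q$ and $\mathbf d$. Apart from the bounds on the number of nodes and atoms, the constants below do not depend on it.

We have $J\ge\frac12$ and $J\ge cw^{6/s-1}$. Hence the maximum $\eta_*$ of $\eta$ on $\{\delta\ge w/2\}$ satisfies $\eta_*\le Cc_0$. On that set $\ell$ is $\eta_*$-Lipschitz. Also $\ell\le\lambda$, and $\lambda\to0$ as $w\to0$.

Choose a maximal set of *nodes* $\Lambda$, with $\Pi\subset\Lambda\subset\Omega$, such that the open discs $D(a,\ell(a))$ for $a\in\Lambda$ are disjoint. By maximality and the Lipschitz bound, the discs $D(a,3\ell(a))$ cover $\Omega$. Comparing areas gives
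$$|\Lambda|\le C\int_{\delta\ge w/2}\ell^{-2}d^2z\le C\lambda^{-2}J\le Cw^{-4/(s-2)}J^{s/(s-2)}.\tag{8}$$
Put $D_a=D(a,4\ell(a))$. Call nodes $a,b$ *neighbours* if $D_a$ meets $D_b$, allowing $a=b$. Neighbours have comparable values of $\ell$ and of $\delta$, and each node has at most $C$ neighbours.

For neighbours $a,b$ and $1\le j\le s-1$, consider the space
$$W_{abj}=\Big\{\frac{H(\zeta)}{|\zeta-a|^{2j}|\zeta-b|^{2(s-j)}}:\ H\text{ a real trigonometric polynomial of degree}\le s\Big\}.$$
It has dimension $2s+1$ and contains $1$ and $B_{ab}=\sqrt{B_aB_b}$. Give it the norm $\max_{\mathbb T}|u|/B_{ab}$. Choose an Auerbach basis $(v_k)$, that is, a basis of unit vectors whose coordinate functionals have norm one.

Let $\mathcal D$ consist of the atoms $B_{ab}\pm v_k$ from all these spaces, the atoms $\max_{\mathbb T}B_a-B_a$ for $a\in\Lambda$, and the constant $1$. Then $|\mathcal D|\le C|\Lambda|$.

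### C. Exactness and rank

The following lemma replaces the holomorphic function of Lemma 3 by an almost holomorphic one. Its proof is in the Appendix.

**Lemma 5.** Let $c_0$ be small enough. Let $L$ be a linear functional on the real continuous functions on $\mathbb T$ that is nonnegative on $\mathcal D$. There is a smooth function $G$ near $\Omega$ with $G(p)=L(1/(\zeta-p))$ for $p\in\Pi$, such that $\omega=L(1)+\mathcal BG$ satisfies
$$0\le\omega\le\frac{CL(1)}\delta,\qquad|\bar\partial G|\le C\eta^{s-2}\frac\omega\delta\qquad\text{on }\Omega.\tag{9}$$

**Lemma 6.** Let $c_0$ be small enough. There is a constant $C_1$ such that, for small $w$ and every $f\in V$ with $0\le f\le1$ on $\mathbb T$, the function $f+C_1w^2$ is a nonnegative combination of elements of $\mathcal D$.

*Proof.* By Farkas' lemma, it suffices to prove $L(f)\ge-C_1w^2L(1)$ for every $L$ as in Lemma 5. As $L(1)\ge0$, we may assume $L(f)\le0$.

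Fix $\delta_0\in(0,\frac12)$ with $\theta<(1-\delta_0)^2$. On $[w,\delta_0]$ consider the measure $d\sigma=\eta^{s-2}d\delta/\delta$. From (7),
$$\int d\sigma\le\eta_*,\qquad\int\delta^2d\sigma\le\lambda^{s-2}J\le w^2,\qquad\lambda^{s-2}\le2w^2.\tag{10}$$

*An identity on each circle.* Let $\delta\in[w,\delta_0]$ and $\rho=1-\delta$. Write $\langle\cdot\rangle_\delta$ for the mean over $z=\rho e^{i\phi}$. With the value of $\nu$ on this circle, set
$$u_\delta(\phi)=\sum_{k\in\mathbb Z}\frac{\hat f_ke^{ik\phi}}{\rho^{|k|}(1+\nu|k|)},\qquad e_\delta(z)=\sum_{k\ge1}\hat f_k\Big(\frac{1-\nu k}{\rho^{2k}(1+\nu k)}-1\Big)z^k.$$
The function $u_\delta$ is real. Comparing Fourier coefficients gives $(1+i\nu\partial_\phi)u_\delta=(f+e_\delta)(\rho e^{i\phi})$.

Since $\nu=\delta+O(\delta^2)$, both $1-\rho^k(1+\nu k)$ and $1-\nu k-\rho^{2k}(1+\nu k)$ are $O(k^2\delta^2)$, uniformly in $k\ge0$. The decay of $\hat f_k$ therefore gives
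$$|u_\delta(\phi)-f(e^{i\phi})|\le C\delta^2,\qquad|e_\delta(z)|\le C\delta^2\quad(|z|\le1).\tag{11}$$
Integrate by parts in $\phi$, then apply the Cauchy–Pompeiu formula and (5):
$$\begin{aligned}\langle u_\delta\omega\rangle_\delta&=\hat f_0L(1)+2\operatorname{Re}\frac1{2\pi i}\oint_{|z|=\rho}(f+e_\delta)G\,dz\\&=L(f)+\frac2\pi\operatorname{Re}\int_{|z|<\rho}(f+e_\delta)\,\bar\partial G\,d^2z.\end{aligned}\tag{12}$$
The poles of $f$ are simple, so $\int_{|z|<1}|f|\,d^2z\le C$. By (9) and (10), the disc $|z|\le1-\delta_0$ contributes at most $Cw^2L(1)$ to the last integral in (12).

*The mean of $\omega$.* The identity and this estimate also hold for the constant function $1$, with $u_\delta=1$ and $e_\delta=0$. By (9),
$$\langle\omega\rangle_\delta\le CL(1)+C\int\langle\omega\rangle_{\delta'}\,d\sigma(\delta').$$
Take the maximum over $\delta$ and use $\int d\sigma\le\eta_*$. For small $c_0$ we obtain $\langle\omega\rangle_\delta\le CL(1)$ on $[w,\delta_0]$.

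*The weighted mean of $\omega$.* Put $\Phi(\delta)=\langle f(e^{i\phi})\omega\rangle_\delta\ge0$. A nonnegative periodic function satisfies $|\partial_\phi f|^2\le2f\max|\partial_\phi^2f|$. As $f$ is holomorphic near the closed annulus $1-\delta_0\le|z|\le1$, Taylor's formula and (11) give
$$\big|(f+e_\delta)\big((1-\delta')e^{i\phi}\big)\big|\le C\big(f(e^{i\phi})+\delta'^2\big)\qquad(\delta\le\delta'\le\delta_0).$$
Insert this in (12), and use (9)–(11), the bound on $\langle\omega\rangle$, and $w\le\delta$:
$$|\Phi(\delta)-L(f)|\le C\delta^2L(1)+C\int\Phi\,d\sigma.\tag{13}$$
Since $L(f)\le0$, integrating against $\sigma$ yields $\int\Phi\,d\sigma\le Cw^2L(1)+C\eta_*\int\Phi\,d\sigma$. For small $c_0$ it follows that $\int\Phi\,d\sigma\le Cw^2L(1)$. Finally, (13) at $\delta=w$ gives
$$L(f)\ge\Phi(w)-Cw^2L(1)\ge-Cw^2L(1).\qquad∎$$

**Theorem 3.** Let $d_1\ge d_2$ and $N\ge d_1+2$. As $\kappa\to\infty$, the worst-case rank behaves as follows, with constants depending on $q$ and $\mathbf d$.

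| $d_2$ | $R_{\mathbf d}(\kappa)$ |
|---|---|
| $\le5$ | infinite |
| $6,7$ | $\Theta(\kappa^2)$ |
| $8,9$ | $\Theta(\kappa)$ |
| $10,11$ | $\Theta(\kappa^{2/3})$ |
| $12,13$ | between $c\,\kappa^{1/2}$ and $C\kappa^{1/2}\log^{3/2}\kappa$ |
| $\ge14$ | $\Theta(\kappa^{1/2})$ |

The upper bounds are attained by factors that depend only on $q$, $\mathbf d$ and $\kappa$. For $d_2\le13$, the lower bounds hold already for a single signal.

*Proof.* The lower bounds are Theorem 2 with $\epsilon=C/\kappa$. For the upper bounds, choose $w$ with $C_1w^2=1/\kappa$. If $y\in V_\kappa$ is scaled to have maximum $1$, Lemma 6 applies to $f=y-1/\kappa$. Thus the even parts of the atoms in $\mathcal D$ generate a cone containing $V_\kappa$.

Their number is at most $Cw^{-4/(s-2)}J^{s/(s-2)}$ by (8). The order of $J$ is $1$ for $s<6$, $\log(1/w)$ for $s=6$, and $w^{6/s-1}$ for $s>6$. The resulting bounds have orders $w^{-4/(s-2)}$, $w^{-1}\log^{3/2}(1/w)$ and $w^{-1}$. ∎

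### D. Discussion

The uniqueness theorem of [5] rests on poles that belong to a single factor and so survive in a sum. The factorizations above use poles that are shared and cancel. Theorem 2(b) shows that this is unavoidable. As $\epsilon\to0$, the poles in any exact R-NMF of $f_\epsilon$ become dense in the complex plane, although the poles of $f_\epsilon$ do not move. In particular, no degree suffices if the factors may only use poles of the data.

The inequalities in (1) cannot all be made weak. Let $d_2=2s$ and $f=(\prod_l(t-x_l)^2+\epsilon)/(1+t^2)^s$. In a decomposition of $f$, the terms with a pole of order $s$ at $i$ add up to $h/(1+t^2)^s$, where $\deg h\le d_1$, $h\ge0$ on $T$, and $h(x_l)\le\epsilon$. Then $h=O(\epsilon)$ as in Lemma 4, whereas $h(i)=\prod_l(i-x_l)^2+\epsilon$. So $f\notin\mathcal C^{\mathbf d}$ for small $\epsilon$.

## VI. Conclusion

For positive rational signals that are bounded at infinity and have simple poles, a larger rank makes up for a smaller degree once denominators of degree six are allowed, and not before. For $d_1\ge d_2$, the required rank grows as a power of the dynamic range. The exponent falls from $2$ to $1/2$ as $d_2$ rises from six to twelve, and is constant afterwards.

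We have not determined the logarithmic factor for $d_2=12,13$, the optimal rank for small numerator degrees, or the dependence of the constants on the poles of the data. The results concern exact factorizations, and the corresponding trade-off for noisy data remains open.

## Appendix: Proof of Lemma 5

Throughout, $a$ and $b$ are neighbours and $|z-a|\le5\ell(a)$. The values of $\delta$, $\eta$ and $\ell$ at $a$, $b$ and $z$ are comparable. On $\mathbb T$ we have $|1-\bar a\zeta|=|\zeta-a|\ge\delta(a)$. Hence $|\zeta-b|$ and $|\zeta-z|$ are comparable to $|\zeta-a|$, and $B_b/B_a$ and $B_z/B_a$ equal $1+O(\eta_*)$.

**Local bounds on $L$.** The choice of $\mathcal D$ gives $|L(u)|\le(2s+1)\max_{\mathbb T}|u/B_{ab}|\,L(B_{ab})$ for $u\in W_{abj}$. Since $s\ge3$, this applies to $u=B_a-B_{ab}$ with $j=s-1$. For small $c_0$ we get $0\le L(B_{ab})\le2L(B_a)$. Consequently
$$|L(u)|\le C\max_{\mathbb T}|u/B_a|\;L(B_a)\qquad(u\in W_{abj}+iW_{abj}).\tag{14}$$
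Because $|\zeta-a|^2=(\zeta-a)(1-\bar a\zeta)/\zeta$, this complex space consists of all polynomials in $\zeta$ of degree at most $2s$ divided by
$$(\zeta-a)^j(1-\bar a\zeta)^j(\zeta-b)^{s-j}(1-\bar b\zeta)^{s-j}.$$
It therefore contains the reciprocal of every subproduct of these linear factors.

**Local expansions of the Cauchy kernel.** Put $\alpha_a=\frac{z-a}{\zeta-a}$ and $\beta_a=\frac{1-\bar az}{1-\bar a\zeta}$, and define
$$K_a=\frac{1-\alpha_a^{s-1}\beta_a}{\zeta-z}=\frac1{\zeta-a}\sum_{k=0}^{s-2}\alpha_a^k-\frac{\bar a\,\alpha_a^{s-1}}{1-\bar a\zeta}.$$
This is a polynomial in $z$ with coefficients in $W_{aa1}+iW_{aa1}$. So $G_a(z)=L(K_a)$ is a polynomial, and $G_a(a)=L(1/(\zeta-a))$. From
$$\alpha_b-\alpha_a=\frac{(a-b)(\zeta-z)}{(\zeta-a)(\zeta-b)},\qquad\beta_b-\beta_a=\frac{(\bar b-\bar a)(\zeta-z)}{(1-\bar a\zeta)(1-\bar b\zeta)}$$
we obtain
$$K_a-K_b=\sum_{j=1}^{s-1}\frac{(a-b)\,\alpha_a^{j-1}\alpha_b^{s-1-j}\beta_b}{(\zeta-a)(\zeta-b)}+\frac{(\bar b-\bar a)\,\alpha_a^{s-1}}{(1-\bar a\zeta)(1-\bar b\zeta)}.\tag{15}$$
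The $j$th term of the sum lies in $W_{abj}+iW_{abj}$. The last term lies in that space for $j=s-1$. Each of these terms, and also $K_a-1/(\zeta-z)$, has modulus at most
$$\frac{C\ell^{s-1}\delta}{|\zeta-a|^{s+1}}\le\frac{C\eta^{s-1}\delta^3}{|\zeta-a|^4}\le C\eta^{s-1}B_a.\tag{16}$$
By (14), $|G_a-G_b|\le C\eta^{s-1}L(B_a)$ on $D(a,5\ell(a))$. Cauchy's estimate gives the same bound for $\ell\,|G_a'-G_b'|$ on $D_a$.

**Gluing.** For each node take a smooth cutoff with values in $[0,1]$, supported in $D_a$, equal to $1$ on $D(a,3\ell(a))$, and with gradient $O(1/\ell(a))$. For each $p\in\Pi$, modify the cutoffs of the other nodes inside $D(p,\ell(p))$ so that they vanish at $p$, keeping these gradient bounds. The sum of the cutoffs is still at least $1$ on $\Omega$. Dividing by it gives a partition of unity $(\chi_a)$ near $\Omega$, with $|\nabla\chi_a|\le C/\ell(a)$ on $\Omega$ and $\chi_p(p)=1$ for $p\in\Pi$.

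Set $G=\sum_b\chi_bG_b$. It has the required values on $\Pi$. On $D_a\cap\Omega$ we have $G-G_a=\sum_b\chi_b(G_b-G_a)$, so
$$|G-G_a|+\ell\,|\nabla(G-G_a)|\le C\eta^{s-1}L(B_a).\tag{17}$$
As $G_a$ is holomorphic, $|\bar\partial G|\le C\eta^{s-2}L(B_a)/\delta$ there.

It remains to compare $L(B_a)$ with $\omega$. On $D_a\cap\Omega$,
$$\omega-L(B_a)=L(1+\mathcal BK_a-B_a)+\mathcal B(G-G_a).$$
The last term is $O(\eta_*)L(B_a)$ by (17). The function $1+\mathcal BK_a-B_a$ belongs to $W_{aa1}$, and by (6) it equals
$$(B_z-B_a)+\mathcal B\Big[K_a-\frac1{\zeta-z}\Big].$$
By (16) and Cauchy's estimate, this is $O(\eta_*)B_a$ on $\mathbb T$. Hence (14) gives $\frac12L(B_a)\le\omega\le2L(B_a)$ for small $c_0$. Finally, $0\le L(B_a)\le L(1)\max_{\mathbb T}B_a\le CL(1)/\delta$ by the choice of $\mathcal D$. This proves (9). ∎
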